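\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\langle x\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\textbf{A Sharp Uncertainty Principle for Linear Recurrent Networks:\\ Optimal State Size up to an Additive Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a linear recurrent network with $S$ states can recall the input it received $K$ steps earlier. For white noise, Fran\c{c}ois, Orvieto and Bach proved that the error is at least $1-S/N$, where $N=K+1$. We show that, uniformly for $1\le S\le K$, the optimal error is
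\[
1-\frac SN+\frac1{2\pi^2N}\log^2\Big(4\pi e\,N\sin\frac{\pi S}N\Big)+O\Big(\frac1N\Big).
\]
The remainder is worth a bounded number of states, so the state size needed for a given error is determined up to an additive constant. The squared logarithm counts the states spent on the two edges of a frequency band. Their number is the same for every positive Lipschitz low-pass input spectrum, and one explicit filter attains the bound for all these spectra. For white noise, we also prove that every optimal filter is asymptotically a modulated sine cardinal with width proportional to $N/S$.
\end{abstract}

\section{Introduction}

Linear recurrent layers summarize the past in a state of fixed size, which makes them cheap to run on long sequences \citep{gu2022,orvieto2023}. The same feature limits what they can remember. \citet{fob2025} measured this limit on the \emph{shift-$K$} task: a recurrence
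\begin{equation}\label{eq:rnn}
x_n=\operatorname{diag}(a)\,x_{n-1}+u_nb,\qquad y_n=1^\top x_n,\qquad a,b\in\mathbb C^S,
\end{equation}
reads a stationary signal $(u_n)$ and should output $u_{n-K}$. For white noise, they bounded the mean-square error from below by $1-S/(K+1)$. For $1\ll S\ll K$, they built filters whose error approaches $1-S/(2K)$. For the autocorrelation $\rho^{|k|}$, they proved the lower bound $(1-\frac{3S}{K(1-\rho)})_+$. Their filters average the input over a window of order $K/S$, a trade-off that they call an uncertainty principle.

One additional state changes these bounds by an amount of order $1/K$. To know how many states the task requires, we therefore need the optimal error at precision $1/K$. This paper computes it at that precision.

\paragraph{Contributions.} Put $N=K+1$ and
\[
M=N\sin\frac{\pi S}N,\qquad \Delta(M)=\frac1{2\pi^2}\log^2(4\pi eM).
\]
The number $M$ lies between $2$ and $\pi$ times $\min(S,N-S)$.
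\begin{enumerate}
\item We prove that every recurrence falls short of an ideal filter of bandwidth $S/N$ by the equivalent of at least $\Delta(M)-O(1)$ states. This holds for every positive Lipschitz spectrum.
\item We construct a real filter, depending only on $S$ and $K$, that falls short by at most $\Delta(M)+O(1)$ states whenever that spectrum is low-pass. This covers every fixed $\rho\in[0,1)$ and the whole range $1\le S\le K$.
\item For white noise, we determine the asymptotic shape of all optimal filters. All frequency sets of a given measure carry the same power in this case. It is the correction term that selects a single band, and with it the width of the filter.
\end{enumerate}
In words:
\begin{center}
\emph{Recalling a band that fills a fraction $\theta$ of the frequencies takes $\theta N$ states for its interior\\ and $\frac1{4\pi^2}\log^2(4\pi eN\sin\pi\theta)+O(1)$ states for each of its two edges.}
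\end{center}

\section{Notation and Main Results}

\paragraph{Time domain.} A \emph{filter with $S$ states} is a sequence $c_k=\sum_{s=1}^Sb_sa_s^k$, $k\ge0$, with all $|a_s|<1$. We set $c_k=0$ for $k<0$. The stationary output of Eq.~\eqref{eq:rnn} is $c*u$, and the loss is $\cL(c)=\E|(c*u)_0-u_{-K}|^2$. Its infimum over filters with $S$ states is denoted $\cL^*(S,K)$.

\paragraph{Frequency domain.} From now on $x$ denotes a frequency and $z=e^{ix}$. Integrals with no written differential, norms, and the measure $|E|$ of a set refer to $dm=dx/2\pi$ on the circle. If the input has spectral density $\Gamma$, then
\[
\cL(c)=\int|C-z^K|^2\,\Gamma,\qquad C(z)=\sum_{s=1}^S\frac{b_s}{1-a_sz}.
\]
We always assume that $\Gamma$ is even, strictly positive and Lipschitz. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\Gamma$. We call $\Gamma$ \emph{low-pass} if it is nonincreasing on $[0,\pi]$. Let $\Gamma^*$ be the symmetric decreasing rearrangement of $\Gamma$, so that $\Gamma^*=\Gamma$ in the low-pass case. Define
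\[
\cW(\theta)=\frac1\pi\int_{\pi\theta}^\pi\Gamma^*(x)\,dx,\qquad \lambda=\Gamma^*\Big(\frac{\pi S}N\Big).
\]
Thus $\cW(\theta)$ is the loss of an ideal filter that delays the strongest fraction $\theta$ of the frequencies and removes the others.

\begin{theorem}[Optimal error]\label{thm:main}
If $\Gamma$ is low-pass, then uniformly for $1\le S\le K$,
\[
\cL^*(S,K)=\cW\Big(\frac SN\Big)+\frac{\lambda\,\Delta(M)}N+O\Big(\frac1N\Big).
\]
\end{theorem}

For white noise, $\cW(\theta)=1-\theta$ and $\lambda=1$. For the autocorrelation $\rho^{|k|}$,
\[
\cW(\theta)=1-\frac2\pi\arctan\Big(\frac{1+\rho}{1-\rho}\tan\frac{\pi\theta}2\Big),\qquad
\lambda=\frac{1-\rho^2}{1-2\rho\cos(\pi S/N)+\rho^2}.
\]

\begin{corollary}[Optimal state size]
Fix a low-pass $\Gamma$ and $\theta\in(0,1)$. As $K\to\infty$, the least $S$ with $\cL^*(S,K)\le\cW(\theta)$ is $\theta N+\Delta(N\sin\pi\theta)+O(1)$.
\end{corollary}

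\begin{proof}
For $S=\theta N+\Delta(N\sin\pi\theta)+t$ with $|t|\le\log N$, Theorem~\ref{thm:main} and Taylor's formula give $\cL^*(S,K)=\cW(\theta)-\Gamma(\pi\theta)(t+O(1))/N$. Moreover, $\cL^*$ is nonincreasing in $S$.
\end{proof}

\begin{theorem}[Uncertainty principle for optimal filters]\label{thm:shape}
Let $\Gamma=1$, and let $S\le K$ vary so that $M\to\infty$. Let $c$ be filters with $S$ states such that $\cL(c)\le\cL^*(S,K)+o(\log M)/N$. Then there are frequencies $x_0=x_0(c)$ such that, with $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$,
\[
\sum_{j\in\mathbb Z}\Big|c_{K+j}-e^{-ijx_0}\frac SN\operatorname{sinc}\frac{jS}N\Big|^2=o\Big(\frac MN\Big).
\]
\end{theorem}

The sine cardinal here has squared norm $S/N\ge M/(\pi N)$, so the relative error tends to zero. Its width at half height is about $1.21\,N/S$.

\paragraph{Overview.} Theorem~\ref{thm:main} combines the lower bound of Section~\ref{sec:lower} with the filter of Section~\ref{sec:upper}. These sections explain the arguments. Complete proofs, including that of Theorem~\ref{thm:shape}, are in the appendices.

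\section{Related Works}

\textbf{Memory of linear recurrences.} The accuracy of recall as a function of the lag goes back to \citet{jaeger2002}. Rational approximants of the delay underlie the Legendre memory unit \citep{voelker2019}, and eigenvalues with equally spaced phases appear in the S4D-Lin initialization \citep{gu2022}. The closest work is that of \citet{fob2025}. The problem, and the idea of fitting the delay on one frequency band, are theirs.

\medskip\noindent
\textbf{Rational approximation.} For white noise, the task is best $H^2$ rational approximation of a monomial. The reduction to Blaschke products and the equivalence with meromorphic approximation are classical; see \citet{bcq2016}. \citet{bbccz2026} prove explicit lower bounds for monomials and for more general Blaschke products, and compare them with numerical optimization. Their tools include Br\'ezis's formula for the degree in terms of Fourier coefficients. We start from the same reduction and the same formula. To our knowledge, the term $\Delta(M)$ has not appeared before, in a lower bound or in an upper bound.

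\medskip\noindent
\textbf{Dirichlet integrals and interfaces.} We use the formula of \citet{rs1991}, which localizes that of \citet{carleson1960}, and the rearrangement inequality on the circle \citep{bt1976,fl1976}. That Fej\'er means contract local Dirichlet integrals is known from \citet{mr2019}; Lemma~\ref{lem:fejer} is a version with a remainder. The functional that we reach resembles the $H^{1/2}$ phase-transition energy of \citet{abs1994}, and the coarea step in Appendix~\ref{app:shape} follows \citet{mm1977}. A logarithmic edge correction to a time--bandwidth count also occurs, for a different problem, in \citet{lw1980}.

\section{Lower Bound}\label{sec:lower}

The lower bound does not require a low-pass spectrum.

\begin{theorem}[Lower bound]\label{thm:lower}
For $1\le S\le K$, every filter $c$ with $S$ states satisfies
\[
\cL(c)\ge\cW\Big(\frac SN\Big)+\frac{\lambda\,\Delta(M)}N-O\Big(\frac1N\Big).
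\]
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
Consider white noise. Write the Blaschke product of the eigenvalues as $B=P+z^NG$ with $\deg P<N$, and let $D(u)=\sum n|\hat u_n|^2$. Then $\cL(c)\ge1-\|G\|^2$, and
\[
S=D(B)=N\|G\|^2+D(P)+D(G).
\]
Dropping the last two terms gives the bound $1-S/N$. We estimate them instead.

The identity $|P+z^NG|=1$ forces the slowly varying parts of $P$ and $G$ to exclude each other. The circle splits into a set $E$ where the first is small and a set $E^c$ where the second is small. Let $\delta(x)$ be the size of the small one. Cancelling the oscillation that it causes in $|B|$ costs about $N\int\delta^2$. On the other hand, an analytic function cannot be small on one set and of unit size on another for free. This costs about $2\int\kappa\log(1/\delta)$, where $\kappa(x)$ is the integral of $|e^{ix}-e^{iy}|^{-2}$ over the set that does not contain $x$.

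By rearrangement, the total cost is least when $E$ is an arc. The best choice of $\delta$ is then $\delta^2=\kappa/N$, and the cost is $\int_{\kappa\le N}\kappa\log(eN/\kappa)=\Delta(M)+O(1)$.
\end{proof}

A filter that nearly attains this bound must nearly give equality in the rearrangement step. This is the source of Theorem~\ref{thm:shape}.

\section{Upper Bound}\label{sec:upper}

We now build a filter that follows the profile $\delta^2=\kappa/N$.

\subsection{Parameterization of the Filter}

\paragraph{The band.} For $\alpha\in(0,\pi)$, put
\begin{equation}\label{eq:T}
J=(-\alpha,\alpha),\qquad T(x)=2\pi N\,\frac{\cos x-\cos\alpha}{\sin\alpha},\qquad \phi=\frac12\operatorname{arcsinh}\frac T2 .
\end{equation}
Choose $\alpha\in[\pi/N,\pi-\pi/N]$ so that
\begin{equation}\label{eq:alpha}
\frac{N\alpha}\pi+N\int\frac{2\phi}{T}=S.
\end{equation}

\paragraph{The $a_s$ and $b_s$.} Let $\Phi(z)=\hat\phi_0+2\sum_{n\ge1}\hat\phi_nz^n$. Since $\phi$ is even and real-analytic, $\Phi$ has real coefficients and is holomorphic near the closed disk. Its real part on the circle is $\phi$. Put $U=\pm z^Ne^{\Phi}$, with the sign chosen so that $\re U(e^{i\alpha})\ge0$. The parameters are given by
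\begin{equation}\label{eq:filter}
U(a_s)=-1,\quad|a_s|<1,\qquad b_s=\frac{a_s^{-K}}{N+a_s\,\partial_z\Phi(a_s)}.
\end{equation}
If a root is multiple, we first multiply $U$ by a real constant close enough to $1$ that makes all roots simple. The pairs $(a_s,b_s)$ are closed under conjugation, so the filter is real.

\subsection{Performance of the Filter}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $S_0$ such that, for $S_0\le S\le K$, Eq.~\eqref{eq:alpha} has a solution and Eq.~\eqref{eq:filter} defines a filter $c$ with exactly $S$ states. For every low-pass $\Gamma$,
\[
\cL(c)\le\cW\Big(\frac SN\Big)+\frac{\lambda\,\Delta(M)}N+O\Big(\frac1N\Big).
\]
For $S<S_0$, the zero filter satisfies the same bound.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:upper})]
The function $U/(1+U)$ is close to $1$ on $J$ and close to $0$ outside $J$. The argument principle shows that it has $S$ poles in the disk. The filter is obtained from the principal parts of $z^{-N}U/(1+U)$. The discarded analytic part changes the loss by $O(1/N)$, and what remains is $\int\Gamma|1+U|^{-2}$. We compute this integral by expanding in powers of $U$ or $1/U$.
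\end{proof}

\subsection{Connection with S4D-Lin Initialization}

The following reading is informal and is not used in the proofs. Freezing $\Phi$ in Eq.~\eqref{eq:filter} gives eigenvalues whose phases are about $2\pi/N$ apart and whose moduli are about $e^{-\phi/N}$. The filter of \citet{fob2025}, which they relate to S4D-Lin, has spacing $\pi/K$ and constant damping. Here the spacing is twice as large and the damping is tapered: $\phi$ grows like half the logarithm of the number of eigenvalues between the given one and the nearest band edge.

\section{Conclusion}

For low-pass inputs, the number of states needed for the shift-$K$ task is the time--bandwidth product, plus an explicit squared logarithm, plus a bounded term. For white noise, the same edge cost forces optimal filters to use a single band. Our constants depend on the spectrum, so the limit $\rho\to1$ jointly with $K$ is not covered. When the strongest frequencies form several bands, Theorem~\ref{thm:lower} still holds, but we do not claim that it is sharp.

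\appendix

\section{Preliminaries}

A prime denotes the derivative in $x$, and $\|\cdot\|$ is the $L^2$ norm. Put $Q(t)=|1-e^{it}|^{-2}$. Let $\Lambda$ be the Fourier multiplier $|n|$. For smooth $u$,
\begin{equation}\label{eq:Lambda}
\Lambda u(x)=2\,\mathrm{p.v.}\!\int Q(x-y)\big(u(x)-u(y)\big)\,dm(y).
\end{equation}
Let $\sigma$ be the Fej\'er multiplier $(1-|n|/N)_+$. Its kernel $N^{-1}|1-e^{iNt}|^2Q(t)$ is a probability density bounded by $4Q(t)/N$. When a subset of the circle has been fixed, $x\nsim y$ means that exactly one of $x,y$ belongs to it.

\subsection{Local Dirichlet integrals}

Let $\cA$ be the algebra of absolutely continuous functions $u$ on the circle with $u'\in L^2$ and $\hat u_n=0$ for $n<0$. For $u\in\cA$, define
\[
D(u)=\sum_nn|\hat u_n|^2=\int\im(\bar uu'),\qquad D_x(u)=\int Q(x-y)|u(x)-u(y)|^2\,dm(y).
\]
With $s_n=\sum_{k\le n}\hat u_kz^k$, we have almost everywhere
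\begin{equation}\label{eq:local}
D_x(u)=\sum_{n\ge0}|u(x)-s_n(x)|^2=\im(\bar uu')(x)-\tfrac12\Lambda|u|^2(x).
\end{equation}
For polynomials, the first equality is Parseval's identity for the difference quotient of $u$ at $e^{ix}$. The second follows from $2\min(j,k)=j+k-|j-k|$. Both extend to $\cA$ by density. In particular, $\int D_x(u)\,dm(x)=D(u)$.

\begin{lemma}\label{lem:fejer}
For $u\in\cA$, we have $D_x(u)\ge D_x(\sigma u)+N|u(x)-\sigma u(x)|^2$ almost everywhere.
\end{lemma}

\begin{proof}
We have $\sigma u=\frac1N\sum_{j<N}s_j$, and its $n$-th partial sum is $\frac1N\sum_{j<N}s_{\min(j,n)}$. By Eq.~\eqref{eq:local} and Cauchy--Schwarz,
\[
D_x(\sigma u)=\sum_{n<N}\Big|\frac1N\sum_{j=n+1}^{N-1}(s_j-s_n)\Big|^2\le\frac1N\sum_{0\le n<j<N}|s_j-s_n|^2=\sum_{n<N}|s_n-\sigma u|^2 .
\]
The last sum equals $\sum_{n<N}|s_n-u|^2-N|u-\sigma u|^2$.
\end{proof}

Let $\Psi(s,t)=t^2-s^2-2s^2\log(t/s)$, with $\Psi(0,t)=t^2$. This function is nonnegative, and it increases when either argument moves away from the other. The formula of \citet[Theorem~3.1]{rs1991} writes $D_x(u)$ as the integral below plus nonnegative terms from the inner factor of $u$. Hence, for $u\in\cA$,
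\begin{equation}\label{eq:RS}
D_x(u)\ge\int Q(x-y)\,\Psi\big(|u(x)|,|u(y)|\big)\,dm(y).
\end{equation}

\subsection{Rearrangement}

For a measurable set $A$, let $A^*$ be the arc centered at $0$ with the same measure. Let $Q_1\ge0$ be even and nonincreasing on $(0,\pi]$. The rearrangement inequality on the circle \citep{bt1976,fl1976} states that $\iint_{A_1\times A_2}Q_1(x-y)\le\iint_{A_1^*\times A_2^*}Q_1(x-y)$. Apply it to $A_1$ and $A_2^c$ with the kernel $\min(Q_1,L)$, subtract from $|A_1|\int\min(Q_1,L)$, and let $L\to\infty$. This gives
\begin{equation}\label{eq:rearr}
\iint_{A_1\times A_2}Q_1(x-y)\ge\iint_{A_1^*\times(\pi+A_2^*)}Q_1(x-y).
\end{equation}

\subsection{Estimates for a single band}

Let $\alpha\in(0,\pi)$ satisfy $N\sin\alpha\ge1$, and take $J,T,\phi$ from Eq.~\eqref{eq:T}. Let $d(x)$ be the arc distance from $x$ to $\{\pm\alpha\}$, and put $\bx=1+Nd(x)$. For each fixed $r>1$ we have $\int\bx^{-r}\lesssim1/N$. Define
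\[
\Delta_1=N\int_{|T|\ge1}\frac{\log|T|}{|T|},\qquad\Delta_2=N\int_{|T|\ge1}\frac1{|T|}.
\]

\begin{lemma}\label{lem:band}
The following hold with absolute constants, where $\nsim$ refers to $J$.
\begin{enumerate}
\item[(a)] $\int_{y\nsim x}Q(x-y)\,dm(y)=N/|T(x)|$.
\item[(b)] $\pi Nd\le|T|\lesssim\bx^2$, \ $\max(1,|T|)\le e^{2|\phi|}\le1+|T|$, \ and \ $|\phi'|\lesssim N/\bx$.
\item[(c)] $\Delta_1+\Delta_2=\Delta(N\sin\alpha)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A primitive of $Q(t)$ is $-\frac12\cot\frac t2$, and $\frac12(\cot\frac{\alpha-x}2+\cot\frac{\alpha+x}2)=2\pi N/T(x)$.

(b) By (a), $N/|T|\le\frac1{2\pi}\cot\frac d2\le\frac1{\pi d}$. Next, $|T'|\le2\pi N(1+d/\sin\alpha)\le2\pi N\bx$, which gives the upper bound on $|T|$. The bounds on $e^{2|\phi|}$ follow from $e^{2|\phi|}-e^{-2|\phi|}=|T|$. Finally, $\phi'=T'/(2\sqrt{4+T^2})$. Where $Nd\le1$, use the bound on $T'$. Elsewhere, use $|T'/T|=\frac12|\cot\frac{x-\alpha}2+\cot\frac{x+\alpha}2|\le2/d$.

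(c) The set $\{|T|\le1\}$ has measure $O(1/N)$, so $\Delta_1+\Delta_2=N\int|T|^{-1}\log_+(e|T|)+O(1)$. The variable $u=\log|\sin\frac{\alpha+x}2/\sin\frac{\alpha-x}2|$ maps each of $(0,\alpha)$ and $(\alpha,\pi)$ bijectively onto $(0,\infty)$. Taking the sign $+$ on the first interval and $-$ on the second,
\[
\frac{du}{dx}=\frac{2\pi N}T,\qquad |T|=\frac{2\pi N\sin\alpha}{\cosh u\pm\cos\alpha}=\frac{4\pi e^{-u}N\sin\alpha}{|1\pm e^{-u+i\alpha}|^2}.
\]
With $L=\log(4\pi eN\sin\alpha)$, it follows that
\[
N\int\frac{\log_+(e|T|)}{|T|}=\frac1{2\pi^2}\sum_\pm\int_0^\infty\Big(L-u-2\log|1\pm e^{-u+i\alpha}|\Big)_+du.
\]
The last logarithm is bounded in absolute value by the integrable function $-\log(1-e^{-u})$. The right side is therefore $L^2/(2\pi^2)+O(1)$.
\end{proof}

We also use the following consequence of the mean value theorem. For $M_1,M_2\ge1$,
\begin{equation}\label{eq:stable}
|M_1-M_2|\lesssim\Delta(M_1)\quad\Longrightarrow\quad\Delta(M_2)=\Delta(M_1)+O(1).
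\end{equation}

\section{Lower bound}\label{app:lower}

We first solve a variational problem, and then reduce Theorem~\ref{thm:lower} to it.

\subsection{The cost of an interface}

Fix $0<\eta\le1/100$. On $(0,\eta]$, define the nonnegative, nonincreasing functions
\[
\chi(t)=1-t/\eta,\qquad\ell(t)=\big(\log(1/t)-t\big)1_{t<\eta}.
\]
For a measurable set $E$ and a measurable function $\delta$ with $0<\inf\delta\le\delta\le\eta$, put
\[
\cJ(E,\delta)=2\iint_{x\nsim y}Q(x-y)\,\chi(\delta(x))\,\ell(\delta(y))+N\int\Big(1-\frac\delta{2\eta}\Big)\delta^2,
\]
where $\nsim$ refers to $E$.

\begin{lemma}\label{lem:var}
If $\alpha=\pi|E|$ satisfies $N\sin\alpha\ge1$, then $\cJ(E,\delta)\ge\Delta(N\sin\alpha)-O(1)$, with a constant depending only on $\eta$.
\end{lemma}

\begin{proof}
Replace $E$ by $J=(-\alpha,\alpha)$. Rearrange $\delta|_E$ on $J$ so that its sublevel sets are arcs centered at $0$, and rearrange $\delta|_{E^c}$ on $J^c$ so that its sublevel sets are arcs centered at $\pi$. The second term of $\cJ$ does not change. Both $\chi$ and $\ell$ are positive mixtures of the functions $t\mapsto1_{t<s}$, so by Eq.~\eqref{eq:rearr} the first term does not increase. We may thus assume that $E=J$.

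Put $\ell^\circ=\min(\ell(\delta),2|\phi|)$ and $I(x)=\int_{y\nsim x}Q(x-y)|\phi(y)|\,dm(y)$. We have
\[
\chi(\delta(x))\,\ell(\delta(y))\ge\ell^\circ(y)-2\delta(x)|\phi(y)|/\eta,\qquad 4\delta I\le\tfrac14N\delta^3+16N^{-1/2}I^{3/2}.
\]
The second inequality follows by separating the cases $16I\le N\delta^2$ and $16I>N\delta^2$. With Lemma~\ref{lem:band}(a), we get
\begin{equation}\label{eq:Xi}
\cJ\ge N\int\Xi-\frac{16}{\eta\sqrt N}\int I^{3/2},\qquad\Xi=\frac{2\ell^\circ}{|T|}+\Big(1-\frac{3\delta}{4\eta}\Big)\delta^2\ge0.
\end{equation}
By Lemma~\ref{lem:band}(b), $|\phi|\lesssim\log(1+Nd)$. Two points $x\nsim y$ are at arc distance at least $d(x)+d(y)$. Hence
\[
I(x)\lesssim\int_0^\infty\frac{\log(1+Nt)}{(d(x)+t)^2}\,dt=N\,\frac{\log(Nd(x))}{Nd(x)-1}.
\]
The function $\log s/(s-1)$ belongs to $L^{3/2}(0,\infty)$, so the subtracted term in Eq.~\eqref{eq:Xi} is $O(1)$.

We claim that, when $|T|$ exceeds a constant $T_0(\eta)$,
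\[
\Xi\ge\frac{1+\log|T|}{|T|}-O\big(|T|^{-6/5}\big).
\]
If $\delta\ge|T|^{-2/5}$, this follows from $\Xi\ge|T|^{-4/5}/4$. If $\ell^\circ=2|\phi|$, it follows from $\Xi\ge2\log|T|/|T|$. In the remaining case, $\delta<|T|^{-2/5}<\eta$ and $\ell^\circ=\log(1/\delta)-\delta$. Then
\[
\Xi\ge\delta^2-|T|^{-1}\log\delta^2-O\big(|T|^{-6/5}\big),
\]
and the sum of the first two terms is smallest at $\delta^2=1/|T|$. This proves the claim.

By Lemma~\ref{lem:band}(b), both $|\{|T|\le T_0\}|$ and $\int_{|T|\ge1}|T|^{-6/5}$ are $O(1/N)$. Thus $N\int\Xi\ge\Delta_1+\Delta_2-O(1)$, and Lemma~\ref{lem:band}(c) concludes.
\end{proof}

\subsection{Reduction to a Blaschke product}

Let $c$ have $S$ states, and put $B=\prod_s\frac{z-\bar a_s}{1-a_sz}$. Then $D(B)=S$, the winding number of $B$. On the circle, $\bar C=\sum_s\bar b_sz/(z-\bar a_s)$. Hence $B\bar C=zg$ with $g\in\cA$, and
\begin{equation}\label{eq:red}
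|C-z^K|=|B-z^Ng|.
\end{equation}
Let $w=\min(\Gamma/\lambda,1)$, and let $h$ be an outer function with $|h|^2=w$. The function $\log w$ is bounded and Lipschitz, uniformly in $\lambda\in[\min\Gamma,\max\Gamma]$. Therefore $h,1/h\in\cA$, $1\lesssim|h|\le1$ and $\|h'\|\lesssim1$. Write
\[
F=hB=P+z^NG,\qquad X=S-N\|G\|^2,
\]
where $P$ is a polynomial of degree less than $N$ and $G\in\cA$. By Eq.~\eqref{eq:red},
\[
\cL(c)\ge\lambda\|F-z^Nhg\|^2\ge\lambda\|P\|^2=\lambda\int w-\lambda\|G\|^2.
\]
Since $\lambda\int w=\cW(S/N)+\lambda S/N$, this reads
\begin{equation}\label{eq:X}
\cL(c)\ge\cW(S/N)+\lambda X/N.
\end{equation}
It remains to prove that $X\ge\Delta(M)-O(1)$.

\subsection{Separating slow and fast oscillations}

For a bounded function $u$ and $j\in\mathbb Z$, put
\[
u_j=\sigma(z^{-jN}u),\qquad V[u]=\sigma|u|^2-\sum_j|u_j|^2.
\]
Fix $x$, draw $Y$ from the Fej\'er density centered at $x$, and set $Z=e^{iNY}$. The Fej\'er multiplier vanishes at all nonzero multiples of $N$, so $Z$ is uniform on the circle. Consequently,
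\[
\E[u(Y)\mid Z]=\sum_ju_j(x)Z^j,\qquad V[u](x)=\E\big|u(Y)-\E[u(Y)\mid Z]\big|^2.
\]
Thus $u\mapsto\sqrt{V[u](x)}$ is a seminorm, and $V[z^Nu]=V[u]$. Moreover,
\begin{equation}\label{eq:V}
V[u](x)\le\E|u(Y)-u(x)|^2\le\frac4ND_x(u),\qquad\int V[u]=\sum_n2\xi_n(1-\xi_n)|\hat u_n|^2,
\end{equation}
where $\xi_n$ is the fractional part of $n/N$. The last identity is Parseval's.

Apply this to $F$, for which $F_j=0$ when $j<0$ and $|F_j|\le1$ for all $j$. Put $\tau^2=\sum_{j\ge2}|F_j|^2$. Since $|F|^2=w$,
\[
\E\Big[\bar Z\,\big|F(Y)-\E[F(Y)\mid Z]\big|^2\Big]=w_1-\sum_{j\ge0}F_{j+1}\bar F_j .
\]
The left side has modulus at most $V[F]$. Together with the definition of $V[F]$, this gives
\begin{equation}\label{eq:point}
|F_0|^2+|F_1|^2+\tau^2+V[F]=w_0,\qquad |F_0||F_1|\le|F_1|\tau+\tau^2+V[F]+|w_1|.
\end{equation}

Now define
\[
p=F_0/h,\qquad q=\sigma G,\qquad R=F-F_0-z^Nq,\qquad\varepsilon^2=|F_1-q|^2+\tau^2.
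\]
Comparing Fourier coefficients shows that $F_0=\sigma P$ and $F_1-q=z^{-N}(P-\sigma P)$. We collect all the costs in the densities
\begin{align*}
\nu&=\frac{1+D_x(p)+D_x(q)+D_x(h)}N+\frac12V[R]+(1-w)|F-F_0|^2+|w_0-w|+|w_1|,\\
\mu&=\varepsilon^2+\nu.
\end{align*}

\begin{lemma}\label{lem:energy}
We have $N\int\mu\le X+O(1)$ and $D(G)\le X+O(1)$. Pointwise, $V[F]\lesssim\nu$.
\end{lemma}

\begin{proof}
For $u\in\cA$ with $|u|\le1$, Eq.~\eqref{eq:local} gives
\[
D(u/h)=\int\frac{\im(\bar uu')-|u|^2\im(h'/h)}w=\int\frac{D_x(u)}w+\frac12\int|u|^2\Lambda(1/w)+O(1).
\]
The middle term on the right is $O(1)$, because $\|\Lambda(1/w)\|=\|(1/w)'\|$. Apply this to $u=F$ and $u=F_0$, and subtract. By Lemma~\ref{lem:fejer} and $1/w\ge1+(1-w)$,
\begin{equation}\label{eq:en1}
X+O(1)\ge D(p)+\big[D(F)-D(F_0)-N\|G\|^2\big]+N\int(1-w)|F-F_0|^2.
\end{equation}
The bracket equals $D(P)-D(\sigma P)+D(G)\ge D(G)$, which proves the bound on $D(G)$.

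Next, we check that
\begin{equation}\label{eq:en2}
D(F)-N\|G\|^2\ge D(F_0)+D(q)+N\int\Big(\varepsilon^2+\frac12V[R]\Big).
\end{equation}
Both sides are weighted sums of the numbers $N|\hat F_n|^2$. Write $n=N(j+\xi)$ with $j$ an integer and $0\le\xi<1$. For $j\in\{0,1\}$ we have $\hat R_n=\xi\hat F_n$. The weight on the left is then $\xi$, and the weight on the right is
\[
\xi(1-\xi)^2+\xi^2+\xi^3(1-\xi)=\xi-\xi^2(1-\xi)^2.
\]
For $j\ge2$ we have $\hat R_n=\hat F_n$. The weight on the left is at least $1$, and the weight on the right is $(1-\xi)^2+\xi^2+\xi(1-\xi)\le1$. This proves Eq.~\eqref{eq:en2}.

Finally, $D(h)\lesssim1$, and Parseval's identity bounds both $\|w_0-w\|$ and $\|w_1\|$ by $\|w'\|/N$. With Eqs.~\eqref{eq:en1} and~\eqref{eq:en2}, this yields $N\int\mu\le X+O(1)$.

For the pointwise bound, $F=hp+z^Nq+R$ gives $V[F]\le3(V[hp]+V[q]+V[R])$. Since $h$ and $p$ are bounded, $D_x(hp)\lesssim D_x(p)+D_x(h)$. Now apply Eq.~\eqref{eq:V}.
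\end{proof}

\subsection{The passband}

Let $E=\{|F_1|\ge|F_0|\}$.

\begin{lemma}\label{lem:dich}
There is a constant $A\ge25$, depending only on $\Gamma$, such that at every point where $A\mu\le1$,
\begin{align*}
|p|&\le\varepsilon+A\mu,&|q|&\ge1-\varepsilon-A\mu&&\text{on }E,\\
|q|&\le\varepsilon+A\mu,&|p|&\ge1-\varepsilon-A\mu&&\text{on }E^c.
\end{align*}
Moreover, $N|E|=S+O(1+|X|)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:point} and Lemma~\ref{lem:energy},
\[
|F_0|^2+|F_1|^2=w+O(\mu),\qquad|F_1|\,(|F_0|-\tau)\le O(\mu).
\]
Suppose that $\mu$ is below a small enough constant, and recall that $\tau\le\varepsilon\le\sqrt\mu$.

On $E$ we have $|F_1|\gtrsim1$, so $|F_0|\le\varepsilon+O(\mu)$. Then $|F-F_0|\ge\sqrt w-|F_0|\gtrsim1$, and the definition of $\nu$ gives $1-w=O(\mu)$. Hence $|p|\le\varepsilon+O(\mu)$, $|F_1|=1+O(\mu)$ and $|q|\ge1-\varepsilon-O(\mu)$.

On $E^c$ we have $|F_0|-\tau\gtrsim1$, so $|F_1|=O(\mu)$. Hence $|q|\le\varepsilon+O(\mu)$ and $|p|=1+O(\mu)$. Taking $A$ large proves the first assertion.

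These two cases also give $|F_1|^2=1_E+O(\mu)$. This remains true where $\mu$ is not small, since $|F_1|\le1$. In addition,
\[
\|F_1\|^2=\|q\|^2+\|F_1-q\|^2,\qquad0\le\|G\|^2-\|q\|^2\le2D(G)/N.
\]
By Lemma~\ref{lem:energy}, $N|E|=N\|G\|^2+O(1+|X|)=S+O(1+|X|)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\eta=1/(4A)$ and $\delta=\min(\eta,\varepsilon+A\mu)$. Since $\mu\ge1/N$, we have $\inf\delta>0$. We first note that
\begin{equation}\label{eq:mu}
\mu\ge\Big(1-\frac\delta{2\eta}\Big)(\delta^2+\nu).
\end{equation}
This is clear if $\varepsilon\ge\delta$. Otherwise, it follows from $\delta^2-\varepsilon^2\le2\delta(\delta-\varepsilon)\le2A\delta\mu\le2A\delta(\delta^2+\nu)$.

Take $x\nsim y$, relative to $E$, with $s=\delta(x)<\eta$ and $t=\delta(y)<\eta$. By Lemma~\ref{lem:dich} and the monotonicity of $\Psi$,
\begin{align*}
\Psi(|p(x)|,|p(y)|)&+\Psi(|q(x)|,|q(y)|)\ge\Psi(1-s,t)+\Psi(s,1-t)\\
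&=2\Big[s-s^2-t+t^2+(1-s)^2\log\frac{1-s}t-s^2\log\frac{1-t}s\Big]\\
&\ge2\big[(1-2s)\log(1/t)-t-s\big]\\
&\ge2(1-3s)\,\ell(t).
\end{align*}
The third line uses $(1-s)^2\log(1-s)\ge-s$ and $s(1+\log(1/s))\le1$. The fourth uses $\log(1/t)\ge1+3t$. We also have $(1-\frac s{2\eta})(1-3s)\ge\chi(s)$. Applying Eq.~\eqref{eq:RS} to $p$ and $q$, we obtain
\[
\Big(1-\frac{\delta(x)}{2\eta}\Big)N\nu(x)\ge2\int_{y\nsim x}Q(x-y)\,\chi(\delta(x))\,\ell(\delta(y))\,dm(y).
\]
Points where $\delta=\eta$ cause no difficulty, because $\chi(\eta)=\ell(\eta)=0$ and $\Psi\ge0$. By Eq.~\eqref{eq:mu} and Lemma~\ref{lem:energy},
\begin{equation}\label{eq:XJ}
X+O(1)\ge N\int\mu\ge\cJ(E,\delta)\ge0.
\end{equation}

If $M$ is bounded by a constant, Eq.~\eqref{eq:XJ} already gives $X\ge\Delta(M)-O(1)$. We may therefore assume that $M$ is large and that $X\le\Delta(M)$. By Lemma~\ref{lem:dich}, $M'=N\sin(\pi|E|)$ satisfies $|M'-M|\lesssim\Delta(M)$, and in particular $M'\ge1$. Lemma~\ref{lem:var} and Eqs.~\eqref{eq:stable} and~\eqref{eq:XJ} give $X\ge\Delta(M)-O(1)$. With Eq.~\eqref{eq:X}, this proves the theorem.\qed

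\section{Upper bound}\label{app:upper}

For $\alpha\in[\pi/N,\pi-\pi/N]$ we have $N\sin\alpha\ge2$, so Lemma~\ref{lem:band} applies.

\subsection{Choice of the band and number of states}

The functions $\phi$ and $T$ have the same sign, and $\log_+|T|\le2|\phi|\le\log(1+|T|)$. Therefore
\begin{equation}\label{eq:count}
N\int\frac{2\phi}T=\Delta_1+O\Big(N\int\bx^{-2}\Big)=\Delta_1+O(1).
\end{equation}
The left side of Eq.~\eqref{eq:alpha} is continuous in $\alpha$. At $\alpha=\pi/N$ it is at most an absolute constant $S_0$, by Lemma~\ref{lem:band}(c). At $\alpha=\pi-\pi/N$ it is at least $K$. So Eq.~\eqref{eq:alpha} has a solution whenever $S_0\le S\le K$, and we fix one.

By Lemma~\ref{lem:band}(b), $e^{-|\phi|}\lesssim\bx^{-1/2}$. The conjugate function operator is bounded on $L^{3/2}$ by M.~Riesz's theorem. With H\"older's inequality, this gives
\begin{equation}\label{eq:riesz}
\|\Phi'\|_{3/2}\lesssim\|\phi'\|_{3/2}\lesssim N^{1/3},\qquad\int e^{-3|\phi|}\lesssim\frac1N,\qquad\int|\Phi'|e^{-|\phi|}\lesssim1.
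\end{equation}

\begin{lemma}\label{lem:zeros}
On the circle, $|1+U|\gtrsim\max(1,|U|)$. The function $1+U$ has exactly $S$ zeros in the disk, counted with multiplicity.
\end{lemma}

\begin{proof}
At $x=\pm\alpha$ we have $|U|=1$ and $\re U\ge0$, so $|1+U|\ge\sqrt2$. By Eq.~\eqref{eq:riesz}, a continuous branch of $\log U$ changes by $O(Nd+(Nd)^{1/3})$ between $x$ and the nearest edge. This proves the first claim when $Nd$ is below a small absolute constant. Elsewhere, $|\log|U||=|\phi|\gtrsim1$ by Lemma~\ref{lem:band}(b), and the claim follows again.

The number $n$ of zeros is the winding number of $1+U$. On $J^c$ we have $\re(1+U)>0$. On the closure of $J$ we have $1+U=U(1+1/U)$ with $\re(1+1/U)>0$. A function with positive real part changes its argument by less than $\pi$ along an arc. Since $(\arg U)'=N+\Lambda\phi$,
\[
\Big|n-\frac{N\alpha}\pi-\int_J\Lambda\phi\Big|<1.
\]
By Eq.~\eqref{eq:Lambda} and Lemma~\ref{lem:band}(a),
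\[
\int_J\Lambda\phi=2\iint_{J\times J^c}Q(x-y)\big(|\phi(x)|+|\phi(y)|\big)=N\int\frac{2\phi}T.
\]
Eq.~\eqref{eq:alpha} now gives $|n-S|<1$.
\end{proof}

\subsection{From the meromorphic function to the filter}

In this appendix, let $g=z^{-N}U/(1+U)=\pm e^\Phi/(1+U)$. Let $\Pi_+$ and $\Pi_-$ be the projections onto nonnegative and negative Fourier indices. If the zeros $a_s$ of $1+U$ are simple, the residue of $g$ at $a_s$ is the number $b_s$ of Eq.~\eqref{eq:filter}. Then $\Pi_-g=\sum_sb_s/(z-a_s)$, and by symmetry under conjugation $\bar C=z\,\Pi_-g$. Hence
\begin{equation}\label{eq:lossg}
\cL(c)=\int\Gamma\,|z^{-N}-\Pi_-g|^2.
\end{equation}
If some zeros are multiple, replace $U$ by $tU$ with $t$ real and close to $1$. The number of zeros is unchanged. They are simple for all but finitely many $t$, since $U$ has finitely many critical points in the closed disk. As $t\to1$, the function $g$ converges uniformly on the circle. We choose $t$ so that it moves by at most $1/N$, which changes Eq.~\eqref{eq:lossg} by $O(1/N)$. It therefore suffices to bound the right side of Eq.~\eqref{eq:lossg} for $t=1$.

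Let $\gamma$ be either $1$ or $\Gamma$. By Eq.~\eqref{eq:riesz}, the functions
\begin{equation}\label{eq:BV}
\gamma1_J,\qquad\gamma e^{-\Phi}1_J,\qquad\gamma e^{\Phi}1_{J^c},\qquad\gamma e^{2\Phi}1_{J^c}
\end{equation}
have total variation $O(1)$. Their Fourier coefficients of index $n\ne0$ are thus $O(1/|n|)$.

\begin{lemma}\label{lem:proj}
For $\gamma\in\{1,\Gamma\}$, we have $\|\Pi_+(\gamma g)\|^2\lesssim1/N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:zeros},
\[
g=z^{-N}1_J\mp z^{-2N}e^{-\Phi}1_J\pm e^\Phi1_{J^c}+O(\bx^{-1}).
\]
The remainder has squared norm $O(1/N)$. By Eq.~\eqref{eq:BV}, the first two terms, multiplied by $\gamma$ and projected, have squared norm $O(\sum_{n\ge N}n^{-2})=O(1/N)$. In the third term we may replace $\gamma$ by the constant $\gamma(\alpha)$, at a pointwise cost $O(d\,\bx^{-1/2})=O(N^{-1/2})$. It remains to bound $\Pi_+(e^\Phi1_{J^c})$.

With $r=1-1/N$, put
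\[
\psi(z)=\frac1{2\pi iN}\Big(\frac1{1-re^{i\alpha}z}-\frac1{1-re^{-i\alpha}z}\Big).
\]
For $r=1$, this expression would equal $1/T$ on the circle. Hence $|\psi|\lesssim\bx^{-1}$ everywhere, and $|\psi-1/T|\lesssim\bx^{-2}$ where $Nd\ge1$. On $J^c$, Lemma~\ref{lem:band}(b) gives $|e^{2\phi}+1/T|\le T^{-2}$. Thus $|e^{2\phi}+\bar\psi|\lesssim\bx^{-2}$ on all of $J^c$, the bound being trivial where $Nd\le1$. Also $|e^{-\Phi}|\le1$ on $J$, and $|e^{-\Phi}|\le(1+|T|)^{1/2}\lesssim\bx$ on $J^c$. Therefore
\[
\big|e^\Phi1_{J^c}+\overline{\psi e^{-\Phi}}\big|=\big|e^{2\phi}1_{J^c}+\bar\psi\big|\,|e^{-\Phi}|\lesssim\bx^{-1}.
\]
The function $\psi e^{-\Phi}$ is holomorphic and vanishes at $0$, so $\Pi_+$ annihilates its conjugate. It follows that $\|\Pi_+(e^\Phi1_{J^c})\|^2\lesssim\int\bx^{-2}\lesssim1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $|z^{-N}-g|=|1+U|^{-1}$, expanding Eq.~\eqref{eq:lossg} gives
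\[
\cL(c)=\int\frac\Gamma{|1+U|^2}+2\re\big\langle\Pi_+(\Gamma z^{-N}-\Gamma g),\Pi_+g\big\rangle+\int\Gamma|\Pi_+g|^2.
\]
The last two terms are $O(1/N)$, by Lemma~\ref{lem:proj} and $\|\Pi_+(\Gamma z^{-N})\|\le\|\Gamma'\|/N$. By Lemma~\ref{lem:zeros}, we may expand in $1/U$ on $J$ and in $U$ on $J^c$:
\[
|1+U|^{-2}=1_{J^c}+e^{-2|\phi|}+2\re(U^2-U)1_{J^c}+O(e^{-3|\phi|}).
\]
Integrate against $\Gamma$. The third term contributes $O(1/N)$ by Eq.~\eqref{eq:BV}, and the fourth contributes $O(1/N)$ by Eq.~\eqref{eq:riesz}. For the second, use $e^{-2|\phi|}\le\min(1,1/|T|)$ and $|\Gamma-\Gamma(\alpha)|/|T|\lesssim d/|T|\lesssim1/N$. Since $\Gamma$ is low-pass, we obtain
\[
\cL(c)\le\cW(\alpha/\pi)+\Gamma(\alpha)\Delta_2/N+O(1/N).
\]
By Eqs.~\eqref{eq:alpha} and~\eqref{eq:count}, $S/N-\alpha/\pi=(\Delta_1+O(1))/N$. The derivative $\cW'(\theta)=-\Gamma(\pi\theta)$ is Lipschitz, and $(\Delta_1+\Delta_2)^2\lesssim\log^4(2N)\lesssim N$. Taylor's formula at $S/N$ thus gives
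\[
\cL(c)\le\cW(S/N)+\lambda(\Delta_1+\Delta_2)/N+O(1/N).
\]
Finally, $|M-N\sin\alpha|\lesssim\Delta(N\sin\alpha)$. By Lemma~\ref{lem:band}(c) and Eq.~\eqref{eq:stable}, $\Delta_1+\Delta_2=\Delta(M)+O(1)$.

For $S<S_0$, the zero filter has loss $\cW(0)=\cW(S/N)+O(1/N)$.\qed

\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

We use the notation of Appendix~\ref{app:lower}, with $w=h=\lambda=1$. Then $X=D(P)+D(G)\ge0$, and Eq.~\eqref{eq:red} gives $\cL(c)=1-S/N+X/N+\|G-g\|^2$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:dich},
\begin{equation}\label{eq:near}
X+N\|G-g\|^2\le\Delta(M)+o(\log M),\qquad N|E|=S+O(\log^2M).
\end{equation}

\paragraph{The filter is close to $z^K1_E$.} We have
\[
|C-z^K1_E|=|z^Ng-B1_E|\le|g-G|+|P|1_E+|G|1_{E^c}.
\]
Parseval's identity gives $\|P-p\|^2+\|G-q\|^2\le X/N$. Also $|p|^21_E+|q|^21_{E^c}\lesssim\mu$. This follows from Lemma~\ref{lem:dich} where $A\mu\le1$, and from $|p|\le1$ and $|q|\le1+\varepsilon$ elsewhere. By Lemma~\ref{lem:energy} and Eq.~\eqref{eq:near},
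\begin{equation}\label{eq:close}
\|C-z^K1_E\|^2\lesssim(\log^2M)/N=o(M/N).
\end{equation}

\paragraph{Rearrangement gains little.} By Eqs.~\eqref{eq:XJ} and~\eqref{eq:near}, $\cJ(E,\delta)\le\Delta(M)+o(\log M)$. By Lemma~\ref{lem:var} and Eq.~\eqref{eq:stable}, the rearranged pair still has $\cJ\ge\Delta(M)-O(1)$. So rearrangement lowers $\cJ$ by $o(\log M)$.

This decrease is at least the integral, against $d(-\chi)(s_1)\,d(-\ell)(s_2)$, of the nonnegative gap in Eq.~\eqref{eq:rearr} for the kernel $Q$ and the sets
\[
A_1=E\cap\{\delta<s_1\},\qquad A_2=E^c\cap\{\delta<s_2\}.
\]
The square $[M^{-1/4},\eta/2]^2$ has weight $\gtrsim\log M$. Hence the gap is $o(1)$ for some $(s_1,s_2)$ in this square.

Fix $\beta\in(0,1)$, and put $t=\beta M/N$ and $Q_0(s)=t^{-3}(t-|s|)_+$ for $|s|\le\pi$. Since $-Q'(s)\ge s^{-3}$ on $(0,1]$, the kernel $Q-Q_0$ is positive and nonincreasing on $(0,\pi]$. Its gap is nonnegative, so the gap for $Q_0$ is also $o(1)$. Moreover, $\int Q_0\lesssim1/t$ and
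\[
|\{\delta\ge M^{-1/4}\}|\le\sqrt M\int\delta^2\lesssim\frac{\sqrt M\log^2M}N=o(t).
\]
The gap for $Q_0$ therefore remains $o(1)$ when $A_1,A_2$ are replaced by $E,E^c$.

\paragraph{The set $E$ is close to an arc.} Let $f(x)=t^{-1}\int_x^{x+t}1_E(y)\,dy$. Then
\[
\iint_{E\times E^c}Q_0(x-y)\,dx\,dy=\frac1t\int_{-\pi}^\pi f(1-f)\,dx.
\]
For large $M$, the arc $E^*$ and its complement are both longer than $t$, so the corresponding quantity for $E^*$ equals $1/3$. Since $|f'|\le1/t$, the coarea formula gives
\[
\int_0^1s(1-s)\,\#\{f=s\}\,ds=\int_{-\pi}^\pi f(1-f)|f'|\,dx\le\frac1t\int_{-\pi}^\pi f(1-f)\,dx\le\frac13+o(1).
\]
Now $3\int_{1/4}^{3/4}s(1-s)\,ds=11/32>1/3$. So for large $M$, some $s\in[1/4,3/4]$ has at most two preimages under $f$. Up to finitely many points, $\tilde J=\{f>s\}$ is then an arc, possibly empty or the whole circle.

We have $|f-1_{\tilde J}|\le4f(1-f)$ and $\int f=|E|$. Since $\tilde J$ is an arc, we also have $\int_{\tilde J}f=|E\cap\tilde J|+O(t)$. Hence
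\[
|E\,\triangle\,\tilde J|=\int|f-1_{\tilde J}|+O(t)=O(t),
\]
with an absolute constant. By Eq.~\eqref{eq:near}, we may adjust $\tilde J$ to have measure exactly $S/N$ and keep this bound. Eq.~\eqref{eq:close} then gives $\|C-z^K1_{\tilde J}\|^2=O(\beta M/N)$ for large $M$.

If $x_0$ is the center of $\tilde J$, the Fourier coefficient of $z^K1_{\tilde J}$ of index $K+j$ is $e^{-ijx_0}\frac SN\operatorname{sinc}\frac{jS}N$. Since $\beta$ is arbitrary, Parseval's identity completes the proof.\qed

\end{document}
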